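# A Limited-Memory Random Subspace Method Whose Rate Is Governed by the Tail Trace of the Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random subspace methods minimize a function of $n$ variables from a few directional derivatives per iteration. For a nonconvex function with an $L$-Lipschitz gradient and initial gap $\Delta$, Miyaishi, Nozawa, Poirion and Takeda proved an iteration bound proportional to $(n/d)^2L\Delta/\epsilon^2$, where $d$ is the sketch size. The best current query bounds are $O(nL\Delta/\epsilon^2)$, or replace $nL$ by the trace of the Hessian. We show that a memory of sketched gradients removes the largest eigenvalues from this trace. Suppose that, apart from $r$ large positive eigenvalues, the curvature has norm at most $\ell$ and trace at most $\tau$. Our method reaches an $\epsilon$-stationary point with
$$O\big((\tau+r^5\ell\,\mathrm{polylog}(n,L/\ell))\,\Delta/\epsilon^2\big)$$
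function values, plus a term independent of $\epsilon$. Thus both $n$ and $L$ enter only through logarithms. The leading eigenvectors may vary from point to point, no Lipschitz Hessian is assumed, and the method adapts to $\tau$ and $\ell$. The term $\tau\Delta/\epsilon^2$ is optimal.

## 1 Introduction

We study the large-scale problem
$$\min_{x\in\mathbb R^n}f(x),\qquad f\in C^2,\quad n\ge2,\tag{1}$$
where $f$ may be nonconvex and its full gradient is unavailable. A *query* returns one value or one directional derivative of $f$. We write $f^*=\inf f$ and $\Delta=f(x_0)-f^*$, and $L$ is a Lipschitz constant of $\nabla f$. The goal is an iterate with $\|\nabla f\|\le\epsilon$. At a point $z$, a subspace method chooses a matrix $P$ with $m\ll n$ columns and works on
$$\min_{a\in\mathbb R^m}f(z+Pa).\tag{2}$$

**Existing works.** Miyaishi, Nozawa, Poirion and Takeda [1] build $P$ from recent iterates and recent vectors $QQ^\top\nabla f$, where $Q$ is an $n\times d$ Gaussian matrix. They take one BFGS step on (2). Their main result [1, Theorem 5] bounds the expected smallest gradient norm after $k$ iterations by a quantity of order at least
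$$\sqrt{m\,(n/d)^2\,L\Delta/k}.\tag{3}$$
Random descent without memory already achieves $\sqrt{(n/d)L\Delta/k}$, that is, $O(nL\Delta/\epsilon^2)$ queries [2, 3]. For function values in high dimension, no better bound in terms of $n$ and $L$ is possible [4]. Finer analyses replace $nL$ by a bound on the Hessian trace [5, 6, 7]. These bounds still grow linearly with the largest eigenvalue.

**Motivation.** The purpose of storing directions is to cope with ill-conditioning, yet (3) gets worse as $m$ grows. One would like $m$ stored directions to neutralize nearly $m$ large eigenvalues, leaving only the trace of the others. Learning the corresponding eigenvectors is too expensive, since each has $n$ coordinates. Moreover, without a Lipschitz Hessian, an eigenvector at one point says little about nearby points. We show that the eigenvectors need not be learned.

**Contribution.**

(1) We keep the sketched gradients of [1], and replace the BFGS step by an accurate solution of a regularized form of (2). Under the assumptions of [1, Theorem 5], we improve (3) to
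$$O\Big(\sqrt{(\tau/d+m^3\ell)\,\Delta/k}\Big)$$
in Theorem 5. Here $\ell$ and $\tau$ bound the norm and trace of the curvature that remains when the $r\approx m/\mathrm{polylog}$ largest eigenvalues are discarded at each point (Definition 1). The values $\ell=2L$ and $\tau=2nL$ are always valid. The method is given neither $\ell$ nor $\tau$.

(2) Counting every query, including those spent on subproblems, the cost is $O(\tau\Delta/\epsilon^2)$ once $\tau/\ell\ge r^5\,\mathrm{polylog}$, up to a term independent of $\epsilon$ (Corollary 9). Finite differences suffice. We know of no earlier bound for nonconvex functions that depends on the tail trace and only polylogarithmically on $n$ and $L$.

## 2 Related Work

### 2.1 Subspace Methods with Memory

Minimizing over the span of past gradients underlies the common-directions method [8], on which [1] builds. More recently, Ghosh, Ng, Poirion and Takeda [9] guided the random subspace by a stored vector that is correlated with the gradient. We use memory for a different purpose: old columns cancel the components of a new column that lie along directions of large curvature.

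### 2.2 Trace-Dependent Random Methods

Malladi et al. [5] and Yue et al. [6] replaced the dimension by an effective rank. The closest query bound to ours is that of Peng, Tang and Jia [7]. If the positive Hessian eigenvalues sum to at most $S$ at each point of the initial sublevel set, they show that $O(S\Delta/\epsilon^2)$ values suffice. Their $S$ includes the largest eigenvalues and our $\tau$ does not. On the other hand, they do not charge negative curvature, so neither result contains the other. Section 4.3 shows that discarding large eigenvalues requires some control of negative curvature.

### 2.3 Methods That Remove Large Eigenvalues

For linear systems, rates governed by the spectral tail are known for sketch-and-project [10] and for subspace-constrained coordinate descent [11]. Liu et al. [12] extract the leading eigenspace from full gradients.

For nonconvex functions, the closest work is that of Doikov, Stich and Jaggi [13]. Write $\mu_1\ge\dots\ge\mu_n$ for the eigenvalues of a symmetric matrix. They replace $L$ by
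$$L_r:=\sup_x\max_{i>r}|\mu_i(\nabla^2f(x))|\le L.$$
Their method needs a Lipschitz Hessian, full gradients and approximate leading eigenvectors. We need none of these.

## 3 Proposed Method

**Table 1.** Order of the coefficient of $\Delta/\epsilon^2$ in the available bounds.

| Method | Coefficient | Unit of cost | Lipschitz Hessian |
|---|---|---|---|
| [1] | $m(n/d)^2L$ | at least $d+m$ queries | no |
| [2, 3] | $nL$ | one query | no |
| [7] | $\sup_x\sum_i\max(\mu_i,0)$ | one query | no |
| [13] | $L_r$ | gradient and $r$ eigenvectors | yes |
| Corollary 9 | $\tau+r^5\ell\,\mathrm{polylog}$ | one query | no |

The method has three positive integer parameters: the sketch size $d$, the memory $m$ and a precision $\Lambda$. We put $\Gamma=2^\Lambda$. A *Gaussian matrix* has independent $N(0,1)$ entries. Iterations are grouped into *epochs* of length $m$.

### 3.1 Randomly Projected Gradients and Construction of $P_j$

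An epoch starts at a point $z_0$ with an empty memory. At its $j$th iteration we draw a fresh $n\times d$ Gaussian matrix $Q_j$ and set
$$v_j=Q_j^\top\nabla f(z_{j-1}),\qquad p_j=Q_jv_j/\|v_j\|,\qquad P_j=[p_1,\dots,p_j],\tag{4}$$
with $p_j=0$ if $v_j=0$. This takes $d$ queries. Up to scaling, $p_j$ is the sketched gradient of [1].

### 3.2 Solving the Subspace Problem

For a weight $\lambda>0$, let
$$\Psi_j(a)=f(z_0+P_ja)+\tfrac\lambda2\|a\|^2,\qquad a\in\mathbb R^j.$$
A gradient of $\Psi_j$ costs $j$ queries. The analysis needs a point $a_j$ with
$$\|\nabla\Psi_j(a_j)\|\le\lambda\|a_j\|/\sqrt m.\tag{5}$$
To keep the cost logarithmic in the condition number, we use the classical center-of-gravity method.

**Solver.** Let $S\subset\mathbb R^j$ be the ball about $0$ of radius $R=4\|\nabla\Psi_j(0)\|/\lambda$, and return $0$ if $R=0$. Repeat $7m\Lambda$ times: take the center of gravity $c$ of $S$, and replace $S$ by $\{a\in S:\nabla\Psi_j(c)^\top(a-c)\le0\}$. Return the center with the smallest value of $\Psi_j$.

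### 3.3 Algorithm

**Algorithm 1.** Input: $x_0$ and $\lambda_0>0$. Parameters: $d,m,\Lambda$ and $C_0=10^7$. For $t=0,1,\dots$:

1. Set $z_0=x_{tm}$.
2. For $j=1,\dots,m$, form $P_j$ by (4), run the Solver with $\lambda=\lambda_t$ to get $a_j$, and set $z_j=z_0+P_ja_j$.
3. Set $x_{tm+j}=z_j$ for $0<j<m$. Let $x_{(t+1)m}$ be a point among $z_0,\dots,z_m$ with the smallest value of $f$.
4. Draw an $n\times m$ Gaussian matrix $W$ and set $\hat G=\min_{0\le j<m}\|W^\top\nabla f(z_j)\|/\sqrt m$.
5. If $f(x_{tm})-f(x_{(t+1)m})\ge md\,\hat G^2/(4C_0\lambda_t)$, set $\lambda_{t+1}=\lambda_t/2$. Otherwise set $\lambda_{t+1}=2\lambda_t$.

Each iteration uses $d+O(m^2\Lambda)$ queries. The method stores $O(m+d)$ vectors of length $n$, together with the cuts of the Solver.

## 4 Global Convergence Rate

All proofs are in Appendix A. We work in the setting of [1].

**Assumption 1.** The function $f\in C^2(\mathbb R^n)$ is bounded below and $\nabla f$ is $L$-Lipschitz.

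**Definition 1.** Let $1\le r<n$, $\ell>0$ and $\tau\ge0$. The triple $(r,\ell,\tau)$ is a *profile* of $f$ if there is a matrix $B\succeq0$ with $\|B\|\le\ell$ and $\operatorname{tr}B\le\tau$ such that, for every $x$, the matrix $H=\nabla^2f(x)+B$ satisfies
$$H\succeq0,\qquad\mu_{r+1}(H)\le\ell,\qquad\sum_{i>r}\mu_i(H)\le\tau.$$
The profile is *admissible* for the parameters $d,m,\Lambda$ if
$$m\ge48r\Lambda^2\qquad\text{and}\qquad2^\Lambda\ge16nmd\,(1+L/\ell).\tag{6}$$

For convex $f$ one may take $B=0$. In general, $B=\rho I$ gives the profile $(r,2\rho,2n\rho)$ for any positive $\rho\ge L_r$. Hence the definition places no restriction on $f$. The algorithm never uses $B$.

From now on we fix an admissible profile and set
$$T=\frac\tau d+m^3\ell,\qquad\lambda_*=4dT,\qquad s_0=64\Lambda+8\,|\log_2(\lambda_0/\lambda_*)|.$$

The analysis rests on three lemmas. In the first two, $F(x)=f(z_0+x)+\frac12x^\top Bx$ for a fixed $z_0$, so $F$ is convex. The first says that the relevant gradients stay near one small subspace, even though the leading eigenvectors move.

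**Lemma 1.** For $\delta>0$, let
$$\partial_\delta F(0)=\{g:\ F(x)\ge F(0)+g^\top x-\delta\ \text{ for all }x\}.$$
There is a subspace $U$ of dimension at most $r\Lambda$ such that every point of $\partial_\delta F(0)$ is within $24\sqrt{r\Lambda\ell\delta}$ of $U$.

The second says that, on a Gaussian subspace, the rest of the gradient acts like a scalar curvature bounded by the tail trace.

**Lemma 2.** Let $\Pi$ be an orthogonal projection, $h=\Pi\nabla F$, and $Z$ an $n\times m$ Gaussian matrix. Fix $a\ne0$, $\gamma>0$ and $b\ge m$. With probability at least $1-3e^{-b}$ the following holds: if $\|h(Za)\|\le2\gamma$, then
$$\|Z^\top h(Za)-\beta a\|\le14\gamma\sqrt b\qquad\text{for some }\beta\in[0,2(\tau+\ell)].$$

The third transfers such statements to adaptively generated columns.

**Lemma 3.** Let $\hat g_1,Q_1,\dots,\hat g_m,Q_m$ be generated in this order. Each $\hat g_j$ is a unit vector, and each $Q_j$ is an $n\times d$ Gaussian matrix independent of the past. Let $\bar P$ have columns $\bar p_j=Q_jQ_j^\top\hat g_j/\|Q_j^\top\hat g_j\|$. For an $n\times m$ Gaussian matrix $Z$ and every measurable set $\mathcal E$,
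$$\mathbb P(\bar P\in\mathcal E)\le2^{md/2}\,\mathbb P(Z\in\mathcal E)^{1/2}.$$

These lemmas yield a sufficient decrease over one epoch. To cover finite differences, we allow every directional derivative to carry an error of size at most $\nu\ge0$. The error may depend on everything sampled so far. Function values are exact.

**Proposition 4.** Under Assumption 1, consider an epoch with $\lambda\ge\lambda_*$, and let $G=\min_{0\le j<m}\|\nabla f(z_j)\|$. Conditionally on the earlier epochs, with probability at least $4/5$,
$$G\le\Gamma^8\nu\qquad\text{or}\qquad f(z_0)-f(z_m)\ge\frac{md}{C_0\lambda}\,G^2.$$

### 4.1 Exact Subspace Gradient Computation

Here $\nu=0$. We treat the nonconvex, convex and Polyak–Łojasiewicz cases in turn. In all theorems, $C=10^{11}$ and $k=sm$ for an integer $s\ge s_0$. We have not optimized the constants.

**Theorem 5.** Under Assumption 1, for every $x_0$ and every admissible profile,
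$$\mathbb E\Big[\min_{0\le j<k}\|\nabla f(x_j)\|\Big]\le\sqrt{\frac Ck\Big(\frac\tau d+m^3\ell\Big)\big(f(x_0)-f^*\big)}.$$
The same bound holds for the minimum itself with probability at least $1-e^{-s/32}$.

For $d\le n$, there is a choice of $\Lambda=O(\log n)$ and $m=O(\log^2n)$, independent of $f$, for which $(1,2L,2nL)$ is admissible. So for every function covered by [1, Theorem 5], the factor $m(n/d)^2L$ in (3) becomes $O((n/d+\log^6n)L)$. When $d\le n/\log^6n$, this is the known rate of [2, 3]. The new content is that the same run attains the bound of every other admissible profile.

**Theorem 6.** Suppose in addition that $f$ is convex and that every $x$ with $f(x)\le f(x_0)$ is within distance $R_0$ of a minimizer. With probability at least $1-e^{-s/32}$,
$$f(x_k)-f^*\le\max\{2^{-s/32}\Delta,\ CTR_0^2/k\}.$$

**Theorem 7.** Under Assumption 1, suppose that $\|\nabla f(x)\|^2\ge2\sigma(f(x)-f^*)$ for some $\sigma>0$ and all $x$. With probability at least $1-e^{-s/32}$,
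$$f(x_k)-f^*\le\Big(1+\frac{\sigma m}{CT}\Big)^{-s/16}\Delta.$$

### 4.2 Subspace Gradient Approximation by Finite Difference

Fix $\vartheta>0$. Replace each derivative along $p\ne0$ by $(f(x+\alpha p)-f(x))/\alpha$ with $\alpha=\vartheta/\|p\|^2$. The error is at most $\nu=L\vartheta/2$.

**Theorem 8.** Under Assumption 1, the finite-difference method satisfies
$$\mathbb E\Big[\min_{0\le j<k}\|\nabla f(x_j)\|\Big]\le\sqrt{CT\Delta/k+\Gamma^{16}\nu^2}.$$
The same bound holds for the minimum itself with probability at least $1-e^{-s/32}$.

Choosing $d$ to balance the sketch against the Solver gives the total cost.

**Corollary 9.** Let $f$ satisfy Assumption 1 and have profile $(r,\ell,\tau)$. Take $m=48r\Lambda^2$ and $d=m^2\Lambda$, where $\Lambda=O(\log(n+nL/\ell))$ is the least positive integer for which (6) holds. Take $\vartheta=\epsilon/(\Gamma^8L)$. With probability at least $0.99$, the method produces an iterate with $\|\nabla f\|\le\epsilon$ within
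$$O\Big(\big(\tau+r^5\Lambda^{11}\ell\big)\frac\Delta{\epsilon^2}+r^3\Lambda^7s_0\Big)$$
evaluations of $f$.

### 4.3 An Example and Two Lower Bounds

Let $c_0,\dots,c_r\in C^2$ be $1$-Lipschitz and bounded below, with $-B\preceq\nabla^2c_i\preceq B$ for an unknown $B\neq0$. Suppose that we can evaluate only their smoothed maximum
$$f=\varsigma\log\sum_{i=0}^re^{c_i/\varsigma}.$$
Its Hessian is a convex combination of the $\nabla^2c_i$, plus a positive semidefinite matrix of rank at most $r$ and norm at most $1/\varsigma$. The range of the latter moves with $x$. By Weyl's inequalities, $(r,2\|B\|,2\operatorname{tr}B)$ is a profile. On this class the coefficient of $\Delta/\epsilon^2$ is of order

- $n(\|B\|+1/\varsigma)$ in [2, 3];
- $\operatorname{tr}B+1/\varsigma$ in [7];
- $\operatorname{tr}B+r^5\|B\|\log^{11}\!\big(n+n/(\varsigma\|B\|)\big)$ in Corollary 9.

The term $\tau\Delta/\epsilon^2$ cannot be improved. Suppose that $1\le\ell\Delta/\epsilon^2\le\tau\Delta/\epsilon^2\le n$. By [7, Theorem 3.1], every randomized method needs $\Omega(\tau\Delta/\epsilon^2)$ queries to output an $\epsilon$-stationary point with probability $2/3$. The hard instances are convex quadratics with Hessian norm at most $\ell$ and trace at most $\tau$, so they have profile $(r,\ell,\tau)$.

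Large eigenvalues of both signs cannot be discarded. By [14, Corollary 8], for small $\epsilon$, randomized methods need $\Omega(L\Delta/\epsilon^2)$ value-and-gradient queries on $C^2$ functions of seven variables. After unused variables are added, these functions have at most seven nonzero Hessian eigenvalues.

## 5 Conclusion

With a memory of sketched gradients, the cost of finding a stationary point is governed by the tail of the Hessian spectrum. The dimension and the size of the largest eigenvalues enter only through logarithms, and a Lipschitz gradient is the only quantitative smoothness needed.

**Limitation and future work.** The result is theoretical: the constants and logarithmic powers are large, and we report no experiments. It concerns Algorithm 1, not the BFGS iteration of [1]. We count queries, and do not count the arithmetic needed for centers of gravity in dimension $m$. It would be useful to know whether a quasi-Newton solver reaches (5) at a comparable cost. We do not claim that the power $r^5$ is optimal.

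## Appendix A. Proofs

Put $\kappa=1+L/\ell$, $N=4\sqrt{nmd}$ and $q=r\Lambda$. Then $\nabla^2F\preceq\kappa\ell I$, and (6) gives
$$\Gamma\ge\kappa N^2\ge32md,\qquad\Lambda\ge11,\qquad m\ge5000.\tag{7}$$
By eigenvalue interlacing, the bounds of Definition 1 persist when $F$ is restricted to an affine subspace. We use four standard facts.

- **(F1)** A standard Gaussian vector in dimension at most $m$ has norm at most $\sqrt m+\sqrt{2b}$ with probability at least $1-e^{-b}$ [15].
- **(F2)** The ball of radius $A$ in $\mathbb R^m$ has an $(A/\Gamma)$-net of at most $(1+2\Gamma)^m\le e^{m\Lambda}$ nonzero points. The unit sphere has a $\frac14$-net of at most $9^m$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on the latter net [15].
- **(F3)** For a standard Gaussian $\xi$ and $B\succeq0$, we have $|\xi^\top B\xi-\operatorname{tr}B|\le2\|B\|_F\sqrt b+2\|B\|b$ with probability at least $1-2e^{-b}$ [16, Lemma 1].
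- **(F4)** (Grünbaum) A half-space whose boundary contains the center of gravity of a convex body contains at most a fraction $1-1/e$ of its volume [17, Section 2.1].

### A.1 Proof of Lemma 1

We compare volumes under the gradient map, as in Aleksandrov's estimate for the Monge–Ampère equation [18].

Let $\gamma=24\sqrt{q\ell\delta}$ and suppose that no suitable $U$ exists. Start from $h_0=\nabla F(0)$. We can then choose $h_1,\dots,h_q\in\partial_\delta F(0)$ so that each $h_i$ is farther than $\gamma$ from $\operatorname{span}(h_0,\dots,h_{i-1})$. The simplex $\Sigma$ with vertices $h_0,\dots,h_q$ lies in the convex set $\partial_\delta F(0)$. Its $q$-dimensional volume exceeds $\gamma^q/q!\ge(\gamma/q)^q$.

Let $E$ be the $q$-dimensional subspace parallel to $\Sigma$, and let $\phi$ be the restriction of $F+\frac\ell2\|\cdot\|^2$ to $E$. For $g\in\Sigma$, the function $\phi(x)-g^\top x$ equals $F(0)$ at $0$ and is at least $F(0)-\delta+\frac\ell2\|x\|^2$. Its minimizer therefore has norm at most $\sqrt{2\delta/\ell}$. So the image under $\nabla\phi$ of the ball of this radius contains the projection of $\Sigma$ onto $E$, which is a translate of $\Sigma$.

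We have $\det\nabla^2\phi\le(2\ell)^q\kappa^r\le(4\ell)^q$, since $\kappa\le2^\Lambda$. The unit ball of $E$ has volume at most $(2\pi e/q)^{q/2}$. Comparing volumes and taking $q$th roots gives
$$\gamma/q<4\ell\sqrt{2\pi e/q}\,\sqrt{2\delta/\ell}.$$
Thus $\gamma<8\sqrt{\pi e\,q\ell\delta}<24\sqrt{q\ell\delta}$, a contradiction. ∎

### A.2 Proof of Lemma 2

The term $\beta a$ is analogous to the Onsager correction in message passing [19], and we use the same kind of Gaussian conditioning.

Write $\alpha=\|a\|$, $\hat a=a/\alpha$, $\xi=\Pi Z\hat a$, $u=(I-\Pi)Za$ and $g=h(Za)$.

*The component orthogonal to $a$.* The matrix $Z(I-\hat a\hat a^\top)$ is independent of $Z\hat a$, which determines $g$. By (F1), with probability at least $1-e^{-b}$,
$$\|(I-\hat a\hat a^\top)Z^\top g\|\le(\sqrt m+\sqrt{2b})\|g\|\le2.5\sqrt b\,\|g\|.\tag{8}$$

*The component along $a$.* This is $\hat a^\top Z^\top g=\xi^\top g$. Condition on $u$, which is independent of $\xi$. On the range of $\Pi$, define the convex function $\phi(w)=F(u+\alpha w)/\alpha$, so that $g=\nabla\phi(\xi)$. Let $t=\sqrt b/(2\gamma)$ and $J(w)=w+t\nabla\phi(w)$.

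The map $J$ is the gradient of a strongly convex $C^2$ function, hence a $C^1$ diffeomorphism. We have $1+t\alpha\kappa\ell\le\kappa r(1+t\alpha\ell/r)$ and $r\ln(\kappa r)\le r\Lambda\le b$. Therefore
$$0\le\ln\det\nabla J\le r\ln(1+t\alpha\kappa\ell)+t\alpha\tau\le b+t\alpha(\tau+\ell)=:K.$$

For the lower tail, a change of variables and $\det\nabla J\ge1$ give
$$\mathbb E\exp\big(\tfrac12\|\xi\|^2-\tfrac12\|J(\xi)\|^2\big)\le1.$$
By Markov's inequality, with probability at least $1-e^{-b}$,
$$\xi^\top g\ge-b/t-t\|g\|^2/2.\tag{9}$$

For the upper tail, let $w=J^{-1}(2\xi)$ and $g'=\nabla\phi(w)$, so that $w=2\xi-tg'$. Changing variables from $\xi$ to $w$ gives
$$\mathbb E\exp\big(\tfrac12\|\xi\|^2-\tfrac18\|w\|^2\big)\le e^K.$$
The exponent equals $\frac t2\xi^\top g'-\frac{t^2}8\|g'\|^2$. So, with probability at least $1-e^{-b}$,
$$\xi^\top g'\le2(K+b)/t+t\|g'\|^2/4.$$
Monotonicity of $\nabla\phi$ between $w$ and $\xi$ gives $(\xi-tg')^\top(g'-g)\ge0$. Hence
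$$\xi^\top g\le\frac{2(K+b)}t-\frac{3t}4\|g'\|^2+t\|g'\|\|g\|\le2\alpha(\tau+\ell)+\frac{4b}t+\frac t3\|g\|^2.\tag{10}$$

If $\|g\|\le2\gamma$, then (9) and (10) place $\xi^\top g$ within $9\gamma\sqrt b$ of $[0,2\alpha(\tau+\ell)]$. Let $\beta\alpha$ be the nearest point of this interval. Adding the bound $5\gamma\sqrt b$ from (8) proves the lemma. ∎

### A.3 Proof of Lemma 3

Condition on the past, including $\hat g_j$. The component of $\bar p_j$ along $\hat g_j$ is $\|Q_j^\top\hat g_j\|$, which has the chi distribution with $d$ degrees of freedom. The orthogonal component is an independent standard Gaussian vector, because $(I-\hat g_j\hat g_j^\top)Q_j$ is independent of $Q_j^\top\hat g_j$.

Let $I_i=\int_0^\infty y^ie^{-y^2/2}dy$. With respect to $N(0,I_n)$, the vector $\bar p_j$ thus has density $\sqrt{2\pi}\,y^{d-1}\mathbf 1_{y>0}/I_{d-1}$, where $y$ is the coordinate along $\hat g_j$. The second moment of this density under $N(0,I_n)$ is
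$$M_d=\sqrt{2\pi}\,I_{2d-2}/I_{d-1}^2.$$
We have $M_1=2$ and $M_2=\pi$. Since $I_{i+2}=(i+1)I_i$, also $M_{d+2}/M_d=(4d^2-1)/d^2<4$. Hence $M_d\le2^d$.

Let $\pi_j$ be the probability of $\mathcal E$ when the first $j$ columns are frozen at $\bar p_1,\dots,\bar p_j$ and the others are fresh standard Gaussians. Cauchy–Schwarz gives $\mathbb E[\sqrt{\pi_j}\mid\text{past}]\le2^{d/2}\sqrt{\pi_{j-1}}$. Iterate this, noting that $\pi_0=\mathbb P(Z\in\mathcal E)$ and that $\pi_m$ is the indicator of $\bar P\in\mathcal E$. ∎

### A.4 Two Deterministic Lemmas

The first is the usual analysis of the center-of-gravity method [17], with inexact gradients.

**Lemma 10.** Suppose that $\frac\lambda2I\preceq\nabla^2\Psi_j\preceq\Gamma\lambda I$ and $V:=\|\nabla\Psi_j(0)\|>\Gamma^7\nu$. Then the output of the Solver satisfies (5).

*Proof.* Computed gradients have error at most $\sqrt m\,\nu$, so $2V/\lambda\le R\le8V/\lambda$. The minimizer $a^*$ satisfies $V/(\Gamma\lambda)\le\|a^*\|\le2V/\lambda\le R$.

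Shrink the initial ball toward $a^*$ by the factor $\Gamma^{-4}$. We claim that some point $a'$ of the shrunken ball and some center $c$, with computed gradient $\tilde g$, satisfy $\tilde g^\top(a'-c)\ge0$. This is clear if a computed gradient vanishes. Otherwise it follows from (F4), since $(1-1/e)^{7m\Lambda}<\Gamma^{-4j}$.

By convexity and smoothness,
$$\Psi_j(a_j)\le\Psi_j(c)\le\Psi_j(a')+2R\sqrt m\,\nu\le\Psi_j(a^*)+2\lambda\Gamma^{-7}R^2+2R\sqrt m\,\nu.$$
Strong convexity and (7) now give
$$\|a_j-a^*\|^2\le(512+64\sqrt m)\,\Gamma^{-7}V^2/\lambda^2\le\Gamma^{-4}\|a^*\|^2.$$
Hence $\|\nabla\Psi_j(a_j)\|\le\lambda\|a^*\|/\Gamma\le2\lambda\|a_j\|/\Gamma$, which implies (5). ∎

The second is a form of the elliptical potential argument [20].

**Lemma 11.** Let $u_1,\dots,u_m$ lie in a subspace $U$ of dimension at most $q$, with $\sum_j\|u_j\|^2\le N^2$. Put $\omega=1/(\kappa N)$. For all but at most $m/16$ indices $j$, there is $\theta\in\mathbb R^j$ with
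$$\theta_j=1,\qquad\|\theta\|\le\sqrt2,\qquad\Big\|\sum_{i\le j}\theta_iu_i\Big\|\le\omega.$$

*Proof.* On $U$, let $S_j=\omega^2I+\sum_{i\le j}u_iu_i^\top$. Then
$$\prod_j\big(1+u_j^\top S_{j-1}^{-1}u_j\big)=\frac{\det S_m}{\det S_0}\le(1+\Gamma^2)^q\le2^{3r\Lambda^2}\le2^{m/16}.$$
So $u_j^\top S_{j-1}^{-1}u_j\le1$ for all but at most $m/16$ indices. For such a $j$, put $w=S_{j-1}^{-1}u_j$, $\theta_j=1$, and $\theta_i=-u_i^\top w$ for $i<j$. Then $\sum_{i\le j}\theta_iu_i=\omega^2w$ and
$$\omega^2\|w\|^2+\sum_{i<j}\theta_i^2=w^\top S_{j-1}w\le1.$$
Both norm bounds follow. ∎

### A.5 Proof of Proposition 4

Condition on the earlier epochs and write $G_j=\|\nabla f(z_j)\|$. We may assume $G_0>\Gamma^8\nu$. Let $\hat g_j$ be the unit vector along $\nabla f(z_{j-1})$, or a fixed unit vector if this gradient vanishes. Let $\bar P$ be as in Lemma 3, and put $\chi_j=\|Q_j^\top\hat g_j\|$. The $\chi_j$ are independent chi variables with $d$ degrees of freedom.

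Set $b=m(d+\Lambda)$. From (6) and $\lambda\ge\lambda_*$,
$$\tau+\ell\le\frac\lambda4,\qquad q\ell b\le2r\Lambda^2md\,\ell\le\frac{m^2d\,\ell}{24}\le\frac\lambda{96m}.\tag{11}$$

**Step 1: the good event.** For each $\delta$ in the grid $\{2^{-i}md\,G_0^2/\lambda:0\le i\le4\Lambda\}$, define
$$A=4\sqrt{\delta/\lambda},\qquad\eta=\lambda A/\sqrt m,\qquad\gamma=34\sqrt{q\ell\delta}.$$
By (11),
$$\gamma\sqrt b\le\eta,\qquad2\ell A\le\gamma,\qquad3\ell A\le\eta.\tag{12}$$
Lemma 1 gives a subspace $U$ of dimension at most $q$ that is within $\gamma$ of every point of $\partial_{2\delta}F(0)$. Let $\Pi$ project onto $U^\perp$, put $h=\Pi\nabla F$, and fix a net of the ball of radius $A$ as in (F2). All of these objects are determined before the epoch starts.

Consider the following events.

- **(E1)** $\sum_j\|Q_j\|_F^2\le N^2$.
- **(E2)** $\chi_j\ge1/(16m)$ for all $j$.
- **(E3)** At least $m/8$ indices satisfy $\chi_j\ge\sqrt d/2$.
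- **(E4)** The conclusion of Lemma 2 holds with $\bar P$ in place of $Z$, for every grid value $\delta$ and every point of its net. In addition, $\|\bar P^\top B\bar P-(\operatorname{tr}B)I\|\le\lambda/(2\sqrt m)$.

Markov's inequality bounds the failure probability of (E1) by $1/16$. The same bound holds for (E2), since $\mathbb P(\chi_j\le y)\le y$. Chernoff's bound gives $\mathbb P(\chi_j^2\le d/4)\le(e^{3/4}/4)^{d/2}\le3/4$. So by Hoeffding's inequality, (E3) fails with probability at most $e^{-m/32}<0.01$.

For (E4), first replace $\bar P$ by a Gaussian matrix. We have $\|B\|_F^2\le\tau\ell$, and (11) gives $4\sqrt{\tau\ell b}+4\ell b\le\lambda/(2\sqrt m)$. Lemma 2, (F2) and (F3) then bound the failure probability by
$$5\Lambda\cdot e^{m\Lambda}\cdot3e^{-b}+2\cdot9^me^{-b}\le17\Lambda e^{-md}.$$
By Lemma 3, (E4) itself fails with probability at most $\sqrt{17\Lambda}\,(2/e)^{md/2}<0.01$.

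All four events therefore hold with probability at least $4/5$. Assume from now on that they hold and that $G>\Gamma^8\nu$. The rest of the proof is deterministic.

**Step 2: the subproblems are convex and are solved accurately.** Let $P=P_m$. By (E1), $\|P\|_F\le N$ and $\|\bar P\|_F\le N$. The computed $v_j$ has error at most $\sqrt d\,\nu$, so (E2) gives
$$\|p_j-\bar p_j\|\le\|Q_j\|\,\frac{2\sqrt d\,\nu}{\chi_jG_{j-1}}\le\Gamma^{-7}\|Q_j\|.$$
Consequently
$$\|P-\bar P\|\le1/\Gamma,\qquad p_j^\top\nabla f(z_{j-1})\ge(\chi_j-1/\Gamma)\,G_{j-1}.\tag{13}$$

Replacing $\bar P$ by $P$ changes $\bar P^\top B\bar P$ by at most $2N\ell/\Gamma\le\lambda/(2\sqrt m)$. Thus $M:=\lambda I-P^\top BP$ satisfies
$$\|M-(\lambda-\operatorname{tr}B)I\|\le\lambda/\sqrt m,\qquad M\succeq\tfrac\lambda2I.\tag{14}$$
Write
$$\Psi(a):=\Psi_m(a)=F(Pa)+\tfrac12a^\top Ma.$$
We pad vectors with zeros, so that each $\Psi_j$ is a restriction of $\Psi$. We have $\frac\lambda2I\preceq\nabla^2\Psi\preceq(LN^2+\lambda)I\preceq\Gamma\lambda I$. Also $\|\nabla\Psi_j(0)\|\ge G_0/\Gamma>\Gamma^7\nu$, by (E2) and (13) for the first column. Lemma 10 therefore gives (5) for every $j$.

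**Step 3: choosing the scale.** Put $a_0=0$, $D_j=\Psi(0)-\Psi(a_j)$ and $D=D_m$. Note that $D\le f(z_0)-f(z_m)$. Strong convexity and (5) give
$$D_j\ge\tfrac\lambda8\|a_j\|^2,\qquad\Psi(a_m)-\min\Psi\le\frac{\|\nabla\Psi(a_m)\|^2}\lambda\le\frac{8D}m\le D.$$
Hence $D_j\le\Psi(0)-\min\Psi\le2D$ for all $j$.

Smoothness gives $\Psi(0)-\min\Psi\ge G_0^2/(2\Gamma^3\lambda)$, so $D\ge\Gamma^{-4}md\,G_0^2/\lambda$. If $D\ge md\,G_0^2/\lambda$, the proposition holds. Otherwise there is a grid value $\delta$ with $D\le\delta\le2D$. Fix it, together with its $A,\eta,\gamma,U,\Pi$ and $h$. Then
$$\|a_j\|\le A,\qquad\|\nabla\Psi_j(a_j)\|\le\eta.\tag{15}$$

Let $\zeta_j=\|a_j-a_{j-1}\|$. Strong convexity gives
$$\Psi(a_{j-1})-\Psi(a_j)\ge\tfrac\lambda4\zeta_j^2-\eta\zeta_j\ge\tfrac\lambda8\zeta_j^2-2\eta^2/\lambda.$$
Summing over $j$ and using $D\le\delta=m\eta^2/(16\lambda)$, we get
$$\sum_j\lambda^2\zeta_j^2\le17m\eta^2.\tag{16}$$

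**Step 4: the form of $\nabla\Psi$ at the iterates.** For $0\le i\le m$, let $g_i=\nabla F(Pa_i)=\nabla f(z_i)+BPa_i$. By (5) and (14),
$$F(0)-F(Pa_i)+g_i^\top Pa_i=D_i+a_i^\top\nabla\Psi(a_i)-\tfrac12a_i^\top Ma_i\le D_i\le2\delta.$$
Since $F$ is convex, this shows $g_i\in\partial_{2\delta}F(0)$. Thus $\|h(Pa_i)\|\le\gamma$.

Let $a'$ be a net point within $A/\Gamma$ of $a_i$. Then $\|Pa_i-\bar Pa'\|\le2NA/\Gamma$. Since $h$ is $\kappa\ell$-Lipschitz, (7) and (12) give
$$\|h(Pa_i)-h(\bar Pa')\|\le2\ell A/N\le\gamma/N.$$
In particular $\|h(\bar Pa')\|\le2\gamma$, so (E4) applies at $a'$ and yields some $\beta\in[0,\lambda/2]$. Passing back to $P$ and $a_i$,
$$\|P^\top h(Pa_i)-\beta a_i\|\le\gamma/\Gamma+\gamma+14\gamma\sqrt b+\beta A/\Gamma\le17\eta.$$
Now $\nabla\Psi(a_i)=P^\top g_i+Ma_i$. With $\beta_i=\beta+\lambda-\operatorname{tr}B$, (14) gives
$$\big\|\nabla\Psi(a_i)-P^\top(I-\Pi)g_i-\beta_ia_i\big\|\le18\eta,\qquad\beta_i\in[\tfrac34\lambda,\tfrac32\lambda].\tag{17}$$

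**Step 5: an iteration at which the memory cancels $U$.** Apply Lemma 11 to $u_j=(I-\Pi)p_j$. By (E3), at least $m/16$ indices both satisfy $\chi_j\ge\sqrt d/2$ and admit a vector $\theta$ as in that lemma. By (16), one of them also has $\lambda\zeta_j\le17\eta$. Fix this $j$ and its $\theta$, so that $\|(I-\Pi)P\theta\|\le\omega$.

We have $\|g_{j-1}\|\le G_{j-1}+\ell NA$ and $\|g_j-g_{j-1}\|\le2\kappa\ell NA$. For $i\in\{j-1,j\}$, (12) therefore gives $\omega\|g_i\|\le\omega G_{j-1}+\eta$. Taking the inner product with $\theta$ in (17),
$$|\theta^\top\nabla\Psi(a_i)-\beta_i\theta^\top a_i|\le\omega G_{j-1}+(1+18\sqrt2)\eta.$$

By (15), $|\theta^\top\nabla\Psi(a_j)|\le\sqrt2\,\eta$. The first $j-1$ coordinates of $\nabla\Psi(a_{j-1})$ have norm at most $\eta$, and its $j$th coordinate is $p_j^\top\nabla f(z_{j-1})$. With $X=\omega G_{j-1}+28\eta$, it follows that
$$\beta_j|\theta^\top a_j|\le X,\qquad p_j^\top\nabla f(z_{j-1})\le\beta_{j-1}|\theta^\top a_{j-1}|+X.$$
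Since $\beta_{j-1}\le2\beta_j$ and $|\theta^\top(a_j-a_{j-1})|\le\sqrt2\,\zeta_j$, we obtain
$$p_j^\top\nabla f(z_{j-1})\le3\lambda\zeta_j+3X\le135\eta+3\omega G_{j-1}.$$

Combine this with (13), $\chi_j\ge\sqrt d/2$ and $1/\Gamma+3\omega\le1/4$. The result is $\sqrt d\,G_{j-1}\le540\eta$. Finally $\eta^2=16\lambda\delta/m\le32\lambda D/m$, so
$$G^2\le G_{j-1}^2\le540^2\cdot32\,\frac{\lambda D}{md}\le\frac{C_0\lambda}{md}\big(f(z_0)-f(z_m)\big).\qquad∎$$

### A.6 Proofs of the Convergence Theorems

Let $\Delta_t=f(x_{tm})-f^*$, which is nonincreasing in $t$. Let $G^{(t)}$ be the value of $G$ in epoch $t$, and put $c=m/(128C_0T)$. The next lemma counts epochs in the manner of [21].

**Lemma 12.** Let $s\ge s_0$. With probability at least $1-e^{-s/32}$, either $G^{(t)}\le\Gamma^8\nu$ for some $t<s$, or at least $s/16$ epochs $t<s$ satisfy
$$\Delta_t-\Delta_{t+1}\ge c\,(G^{(t)})^2.\tag{18}$$

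*Proof.* Call an epoch *true* if $G\le\Gamma^8\nu$, or if both of the following hold:

- (a) $G/2\le\hat G\le2G$;
- (b) if $\lambda_t\ge\lambda_*$, the decrease in Proposition 4 occurs.

A chi-square variable with $m$ degrees of freedom leaves $[m/2,2m]$ with probability at most $2e^{-m/16}$. So the event that $G>\Gamma^8\nu$ and (a) fails has probability at most $2me^{-m/16}<0.01$. By Proposition 4, each epoch is true with conditional probability at least $3/4$. By the Azuma–Hoeffding inequality, at least $5s/8$ epochs are true with probability at least $1-e^{-s/32}$. Assume this, and assume $G^{(t)}>\Gamma^8\nu$ for all $t<s$.

Let $\bar\lambda$ be the element of $\lambda_02^{\mathbb Z}$ in $[\lambda_*,2\lambda_*)$, and put $\Phi_t=|\log_2(\lambda_t/\bar\lambda)|$. Then $\Phi_0\le s/8$. Call a true epoch *productive* if $\lambda_t\le\bar\lambda$ and it passes the test in Step 5 of Algorithm 1. By (a), a productive epoch satisfies (18).

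By (a) and (b), every true epoch with $\lambda_t\ge\bar\lambda$ passes the test. Hence every true epoch that is not productive lowers $\Phi$ by one. Any other epoch raises $\Phi$ by at most one. Since $\Phi_s\ge0$, at most $(s+\Phi_0)/2\le9s/16$ epochs are true but not productive. At least $s/16$ are therefore productive. ∎

**Proof of Theorems 5 and 8.** The left sides of (18) sum to at most $\Delta$. On the event of Lemma 12,
$$\min_{j<k}\|\nabla f(x_j)\|^2\le\frac{16\Delta}{cs}+\Gamma^{16}\nu^2=\frac{2048\,C_0T\Delta}k+\Gamma^{16}\nu^2.$$
This proves the high-probability statements.

Outside that event, the minimum is at most $\|\nabla f(x_0)\|^2\le2L\Delta$. Since $s\ge64\Lambda$, we have $e^{-s/32}\le64/(\Gamma s)$. Also $L/\Gamma\le\ell/16$. So the complement contributes at most $8\ell\Delta/s\le T\Delta/k$ to the expected squared minimum. Jensen's inequality gives the bounds in expectation. ∎

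**Proof of Theorem 6.** Work on the event of Lemma 12 with $\nu=0$. If some $G^{(t)}$ vanishes, then $\Delta_s=0$, so assume $\Delta_s>0$.

The first center of the Solver is $0$, so every $z_j$ satisfies $f(z_j)\le f(x_0)$. By convexity and Step 3 of Algorithm 1,
$$R_0\|\nabla f(z_j)\|\ge f(z_j)-f^*\ge\Delta_{t+1}.$$
Thus (18) gives $\Delta_t-\Delta_{t+1}\ge c\Delta_{t+1}^2/R_0^2$. In such an epoch, either $\Delta_{t+1}\le\Delta_t/2$ or $1/\Delta_{t+1}-1/\Delta_t\ge c/(2R_0^2)$. One of the two cases occurs at least $s/32$ times. Hence
$$\Delta_s\le\max\{2^{-s/32}\Delta,\ 64R_0^2/(cs)\},$$
and $64/(cs)\le CT/k$. ∎

**Proof of Theorem 7.** Work on the same event. If some $G^{(t)}$ vanishes, then $\Delta_s=0$. Otherwise, Step 3 of Algorithm 1 and the hypothesis give $(G^{(t)})^2\ge2\sigma\Delta_{t+1}$. By (18), $\Delta_{t+1}\le\Delta_t/(1+2\sigma c)$ in at least $s/16$ epochs. Since $2c\ge m/(CT)$, the bound follows. ∎

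**Proof of Corollary 9.** With the stated $m$ and $d$, condition (6) reads
$$2^\Lambda\ge16\cdot48^3\,nr^3\Lambda^7(1+L/\ell).$$
As $r<n$, this holds for some $\Lambda=O(\log(n+nL/\ell))$.

We have $\Gamma^8\nu=\epsilon/2$. By Theorem 8, $k=O(T\Delta/\epsilon^2+ms_0)$ iterations suffice with probability at least $1-e^{-2\Lambda}\ge0.99$. Each iteration uses $O(d+m^2\Lambda)=O(d)$ function values. The total is
$$O\big((\tau+m^3d\,\ell)\Delta/\epsilon^2+md\,s_0\big),$$
where $m^3d=O(r^5\Lambda^{11})$ and $md=O(r^3\Lambda^7)$. ∎
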